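\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\B}{\mathcal{B}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\PW}{\mathrm{PW}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{The Minimal Rate of Real-Time Blind Multiband Sampling:\\ An Exact Trade-off with Noise Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multiband signal of occupied bandwidth $\B$ can be sampled at the Landau rate $\B$ when its subbands are known, whereas measurements fixed in advance need rate $2\B$ when they are not. The second bound does not cover converters that choose later measurements from earlier ones. We determine the limit for such converters when they run in real time. Let $2\B$ be below the Nyquist rate and let $0<\theta\le1$. Among deterministic causal samplers with fading analog memory, the infimum of the rates at which every multiband signal is recovered with error $O(\eta^\theta)$ under noise of norm $\eta$ is exactly $(1+\theta)\B$. The two classical rates are thus the endpoints of one linear law. For achievability, we propose a predict-and-probe sampler (PPS), which takes only point samples and knows neither the number of subbands, nor their total width, nor the noise level. It recovers all multiband signals exactly at any rate above the Landau rate. The matching converse allows arbitrary modulators, filters and feedback rules, and shows that an error proportional to the noise requires rate $2\B$ even for a single subband.
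\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{ideband} receivers must often monitor a frequency range much larger than the part that carries signals. Sub-Nyquist sampling aims to make the conversion rate depend on the occupied bandwidth $\B$ alone. When the spectral support is known, the limit is Landau's rate $\B$~\cite{landau}.

In the blind scenario the support is unknown, and the accepted limit is $2\B$. Mishali and Eldar~\cite{me09} proved that a set of sampling times that is stable for all multiband signals must have at least this density. Lim and Franceschetti~\cite{lf} obtained the same threshold for general linear measurements, for both exact and robust recovery. Architectures such as the modulated wideband converter~\cite{mwc} are designed to approach it.

Several lines of work relax the problem. Universal sampling sets~\cite{vb,ou,mm} operate near rate $\B$, but the decoder must be told the support. Feng and Bresler~\cite{fb} approach rate $\B$ blindly for almost all signals, leaving an exceptional set. Randomized algorithms~\cite{cai} learn unknown subbands efficiently, with sample counts that carry logarithmic and accuracy-dependent factors. Adaptive measurements have been studied for finite sparse vectors~\cite{ipw,acd}, where the same vector can be measured repeatedly.

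The starting point of this paper is the dual-frequency aliasing wideband converter (DAWC) of Xiao and Wang~\cite{xw}. It locates the subbands with a few slow channels and then tunes further channels to them, with the goal of reaching $2\B$. This is a feedback architecture, so the lower bounds of~\cite{me09,lf} do not apply to it. Its analysis presumes that each subband is visible on the monitored spectral segments, and that the waveform is still available once the subbands have been located. A real-time receiver cannot count on either, since it cannot return to a part of the signal that has passed. This raises a basic question: what is the minimal rate of a blind sampler that uses feedback, runs in real time, and must work for every signal?

In this paper, we show that the answer depends on the required robustness. To obtain an error $O(\eta^\theta)$ under noise of norm $\eta$, the minimal rate is
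\begin{equation}\label{eq:law}
R^*(\B,\theta)=(1+\theta)\B,\qquad 0<\theta\le1 .
\end{equation}
Equivalently, at a rate $R$ between $\B$ and $2\B$, each decibel of input signal-to-noise ratio (SNR) is asymptotically worth $R/\B-1$ decibels of worst-case output SNR. Feedback removes the factor of two for exact recovery, and real-time operation restores it for linear stability.

To attain~\eqref{eq:law}, we propose the predict-and-probe sampler (PPS). For each pair of candidate supports, it predicts where the two explanations of the data will differ most and takes an extra sample there. The analysis rests on one set of integers from which all multiband signals can be predicted with an error of Kolmogorov--Szeg\H{o} type. For a fully observed past this error is classical~\cite{gs,lapidoth}, and log-determinants under random erasures were studied in~\cite{tvcs}. We need a bound that holds at every time, for every spectrum and at every precision. The pairwise tests are inspired by tournaments in density estimation~\cite{dl}, and the adaptation to the noise level by Lepski's method~\cite{lepski}. For the converse, we construct two signals that differ appreciably only while the sampler still reads zero. The construction uses an outer function in the manner of Carleman's formula~\cite{patil}.

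Section~II formulates the problem and states the main theorem. Section~III constructs and analyzes PPS, and Section~IV proves the converse. Section~V concludes. The lemmas are proved in the appendices.

\section{Background and Problem Formulation}

\subsection{Notations}
We write $\jj$ for the imaginary unit, $|S|$ for Lebesgue measure, $\#A$ for cardinality and $1_S$ for an indicator function. The Fourier transform of $x$ is $X(f)=\int x(t)e^{-\jj2\pi ft}dt$, and similarly for other letters and for sequences. The symbol $\|\cdot\|$ is the energy norm of a function or a sequence, and $\|\cdot\|_A$ is the norm of its restriction to $A$.

The Nyquist rate is normalized to $1$, and the monitored range is $[0,1]$. For $S\subseteq[0,1]$, $\PW_S$ is the space of complex $x\in L^2(\mathbb R)$ with $X=0$ outside $S$. Such a signal has the same norm as its sequence of integer samples, and in Section~III we identify the two. The class $\mathcal M(\B,N)$ consists of all $x$ with $\|x\|\le1$ whose spectrum lies in a union of at most $N$ subintervals of $[0,1]$ of total length at most $\B$. Throughout, $0<\B<1/2$.

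\subsection{Causal Sub-Nyquist Sampling Scheme}
A \emph{record} is a square-summable sequence $y=(y_k)_{k\in\Z}$ of readings.

\begin{definition}\label{def:sampler}
A \emph{causal sampler} has constants $b,D,\Gamma>0$ and clock times $t_k=k/b$. To each $k$ and each record $y$ it assigns a linear functional $\phi_k^y$ that depends on $y$ only through $(y_i)_{i<k}$ and satisfies
\begin{equation}\label{eq:fading}
|\phi_k^y(x)|\le\Gamma\sup_{t\le t_k}e^{-(t_k-t)/D}|x(t)|
\end{equation}
for all bounded continuous $x$. The choice $\phi_k^y=0$ means that no measurement is taken. The \emph{rate} of the sampler is
\[
\limsup_{T\to\infty}\ \sup_y\ \frac{\#\{k:|t_k|\le T,\ \phi_k^y\ne0\}}{2T}.
\]
A signal $x$ is \emph{$\eta$-consistent} with $y$ if $\sum_k|y_k-\phi_k^y(x)|^2\le\eta^2$.
\end{definition}

Condition~\eqref{eq:fading} says that the analog front end has exponentially fading memory~\cite{bc}. It allows point samples, bounded mixing waveforms, finite delay lines and causal filters with exponentially decaying responses, all retuned at will. Parallel channels are accommodated by increasing $b$. The digital part is unrestricted: the feedback rule may be any function of the past readings, and decoding may use the whole record.

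\subsection{The Minimal Sampling Rate}
For a given sampler, define the \emph{ambiguity}
\[
\mathcal E_{\B,N}(\eta)=\sup\big\{\|x-x'\|:\ x,x'\in\mathcal M(\B,N)\text{ are $\eta$-consistent with a common record}\big\}.
\]
A decoder that returns any consistent signal of the class has error at most $\mathcal E_{\B,N}(\eta)$. No decoder has worst-case error below $\mathcal E_{\B,N}(\eta)/2$.

\begin{definition}
A sampler has \emph{noise exponent $\theta$ at occupancy $\B$} if, for every $N$, $\mathcal E_{\B,N}(\eta)=O(\eta^\theta)$ as $\eta\to0$. The implied constant may depend on $N$. The infimum of the rates of such causal samplers is denoted by $R^*(\B,\theta)$.
\end{definition}

Any positive exponent implies exact recovery of every signal from noiseless readings. The case $\theta=1$ is the linear stability considered in~\cite{me09,lf}.

\begin{theorem}\label{thm:main}
For $0<\B<1/2$ and $0<\theta\le1$, we have $R^*(\B,\theta)=(1+\theta)\B$.
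\end{theorem}

The two inequalities follow from Theorems~\ref{thm:pps} and~\ref{thm:converse} below.

\section{The Proposed PPS}

Fix $0<\rho<\rho'<R<1$. PPS reads the signal on a fixed base set $\Lambda\subset\Z$ of density at most $\rho'$. It also reads it at a sparse set of further integers, called \emph{probes}, which are chosen from the past base readings.

\subsection{The Prediction Analysis of PPS}

\begin{lemma}\label{lem:predict}
There is a set $\Lambda\subset\Z$ with $\lim_{T\to\infty}\#(\Lambda\cap[-T,T])/(2T)\le\rho'$ and the following property. Let $u\ge0$ be a step function on $[0,1]$, let $\gamma>\rho^{-1}\int_0^1u$, and let $M\ge1$ be an integer. For every sufficiently large integer $\ell$ there is a linear map $P_\ell$ on square-summable sequences such that $(P_\ell z)(t)$ depends only on the values of $z$ on $\Lambda\cap(-\infty,t-M]$, and
\begin{equation}\label{eq:predict}
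\|z-P_\ell z\|\le e^{\gamma\ell}\,\|e^{-\ell u}Z\|_{[0,1]}\qquad\text{for all }z .
\end{equation}
\end{lemma}
\emph{Proof}: See Appendix~\ref{app:predict}.

In particular, $\Lambda$ is a universal sampling set. Let $S$ be a finite union of intervals with $|S|<\rho$. Take $u=1_S$, $M=1$ and $|S|/\rho<\gamma<1$, and fix a large $\ell$. Then~\eqref{eq:predict} gives $\|g-P_\ell g\|\le\|g\|/2$ for $g\in\PW_S$. Applied to $1_\Lambda g$, it also gives $\|P_\ell g\|\le(1+e^{\gamma\ell})\|g\|_\Lambda$. Hence
\begin{equation}\label{eq:sampling}
\|g\|\le C_S\|g\|_\Lambda,\qquad g\in\PW_S,\quad |S|<\rho .
\end{equation}

The following informal calculation motivates the design. Suppose that $x\in\PW_S$ and $x'\in\PW_{S'}$ both explain the base readings, with $|S|=|S'|=\B$ and $\|x-x'\|=a$. By~\eqref{eq:sampling}, only the case $|S\cup S'|\ge\rho$ is difficult. In that case $|S\setminus S'|\ge\rho-\B$, and on $S\setminus S'$ the signal $x$ has size at most $a$. Lemma~\ref{lem:predict} then predicts $x$, and likewise $x'$, with error about $(a\eta)^{(\rho-\B)/\rho}$. This is smaller than $a$ when $a>\eta^{\rho/\B-1}$. Above that size, the sampler can foresee where $x$ and $x'$ will differ.

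\subsection{The Probing Rule of PPS}
A \emph{test} is a triple $(S,S',\theta)$ in which $S,S'\subset[0,1]$ are finite unions of intervals with rational endpoints, $\theta\in(0,1)$ is rational, and
\begin{equation}\label{eq:test}
(1+\theta)\max\{|S|,|S'|\}<\rho\le|S\cup S'|<1 .
\end{equation}
There are countably many tests. Give each an integer block length $M$, so that the sum of $1/M$ over all tests is at most $R-\rho'$. We now describe the probes of one test.

Divide $\Z$ into the blocks $I_m=\{mM,\dots,(m+1)M-1\}$. The blocks $I_{-1}$ and $I_0$ will not be probed. Sequences supported in them form a finite-dimensional space. This space meets the closed subspace $\PW_{S\cup S'}$ only in $0$, because a nonzero trigonometric polynomial cannot vanish on a set of positive measure. Hence there is $C_1\ge1$ with
\begin{equation}\label{eq:C1}
\|g\|\le C_1\|g\|_{\Z\setminus(I_{-1}\cup I_0)},\qquad g\in\PW_{S\cup S'} .
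\end{equation}
Choose an integer $H\ge1$ with $e^{-\theta H}\le1/(10C_1)$, and put $\delta=1/(80C_1\sqrt{MH})$.

Let $u=(1-\theta)1_S+\theta1_{S\cap S'}$, and define $u'$ by exchanging $S$ and $S'$. By~\eqref{eq:test},
\[
\int u=|S|+\theta|S'|-\theta|S\cup S'|<(1-\theta)\rho ,
\]
and the same bound holds for $u'$. We may therefore apply Lemma~\ref{lem:predict} to $u$ and $u'$ with a common $\gamma\in(0,1-\theta)$ and horizon $M$. This gives predictors $P_\ell$ and $P'_\ell$ for all $\ell\ge\ell_0$, where we take $\ell_0\ge1$ so large that $8e^{-(1-\theta-\gamma)\ell_0}\le\delta$. For $\ell\ge\ell_0$, set
\[
a_\ell=2e^{-\theta(\ell-\ell_0)},\qquad \hat g_\ell=P_\ell y-P'_\ell y .
\]

Write $\Lambda_m=\Lambda\cap(-\infty,mM)$. A \emph{witness of level $\ell$ at block $m$} is a pair $(x,x')\in\PW_S\times\PW_{S'}$ with
\[
\|x\|,\|x'\|\le1,\qquad\|x-x'\|\le a_\ell,\qquad\|y-x\|_{\Lambda_m},\ \|y-x'\|_{\Lambda_m}\le e^{-\ell}.
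\]
A witness of level $\ell$ is also a witness of every level between $\ell_0$ and $\ell$. Before each block $I_m$ with $m\notin\{-1,0\}$, the test performs two steps.
\begin{enumerate}
\item \textbf{Select} the supremum $\ell(m)$ of the levels that have a witness at block $m$, with $\ell(m)=-\infty$ if there is none.
\item \textbf{Probe}, if $\ell(m)$ is finite, the first point of $I_m$ at which $|\hat g_{\ell(m)}|$ is largest.
\end{enumerate}
Both steps use only the readings on $\Lambda_m$. PPS samples $\Lambda$ and the probes of all tests, so it is a causal sampler with $b=\Gamma=1$.

\subsection{Reconstruction Error Analysis}

\begin{lemma}\label{lem:test}
For each test $(S,S',\theta)$ there is a constant $C$ with the following property. If $x\in\PW_S$ and $x'\in\PW_{S'}$ have norm at most $1$ and are $\eta$-consistent with a common record of PPS, where $0\le\eta\le1$, then $\|x-x'\|\le C\eta^\theta$.
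\end{lemma}
\emph{Proof}: See Appendix~\ref{app:test}.

\subsection{The Sampling Rate of PPS}

\begin{theorem}\label{thm:pps}
Let $0<\rho<R<1$. PPS has rate at most $R$. It has noise exponent $\theta$ at occupancy $\B$ simultaneously for all $\B\in(0,1/2)$ and $\theta\in(0,1]$ with $(1+\theta)\B<\rho$.
\end{theorem}

\begin{proof}
Since $I_{-1}$ and $I_0$ are skipped, a test places at most $2T/M$ probes in $[-T,T]$, whatever the record. Summing over the tests and adding the base set shows that the rate is at most $R$.

Fix $\B$, $\theta$ and $N$. If $\theta<1$, we may increase it slightly and assume that it is rational. Choose an integer $L$ such that $\beta=\B+2N/L$ satisfies $\beta<1/2$ and $(1+\theta)\beta<\rho$. Let $\mathcal S$ be the finite family of unions of cells $[i/L,(i+1)/L]\subseteq[0,1]$ of total length at most $\beta$. Every signal of $\mathcal M(\B,N)$ lies in $\PW_S$ for some $S\in\mathcal S$.

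Let $x\in\PW_S$ and $x'\in\PW_{S'}$ be two such signals that are $\eta$-consistent with a common record, with $\eta\le1$. If $|S\cup S'|<\rho$, which always holds when $\theta=1$, then~\eqref{eq:sampling} gives $\|x-x'\|\le2C_{S\cup S'}\eta$. Otherwise $(S,S',\theta)$ is a test, and Lemma~\ref{lem:test} gives $\|x-x'\|\le C\eta^\theta$. There are finitely many pairs $(S,S')$, so $\mathcal E_{\B,N}(\eta)=O(\eta^\theta)$.
\end{proof}

\begin{remark}[Complete blindness]
Under PPS, no two distinct multiband signals of norm at most $1$ and occupancy below $\min\{\rho,1/2\}$ produce the same noiseless record, however many subbands they have. In the noisy case, a decoder that knows $\B$ and $\eta$ does not need $N$. It can return a consistent signal with the fewest subbands.
\end{remark}

\begin{remark}[Long bursts are unnecessary]\label{rem:burst}
If $\B$, $N$ and $\theta$ are fixed in advance, PPS can be designed to take at most $RT+O(1)$ samples in \emph{every} interval of length $T$, for every record. See Appendix~\ref{app:burst}.
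\end{remark}

\section{The Lower Bound of Sampling Rate}

\subsection{Definitions and Lemmas}
For $z\in L^2(\mathbb R)$, let $\mathcal Az(t)=2\int_{t-1/2}^tz(v)\,dv$. The function $\mathcal Az$ is bounded and continuous. The frequency response of $\mathcal A$ has modulus between $2/\pi$ and $1$ on $[0,1]$. If $g$ vanishes for $t<0$ and $s\ge0$, we write $G_s(f)=G(f-\jj s)$ for the Fourier transform of $e^{-2\pi st}g(t)$. The next three lemmas are proved in Appendices~\ref{app:bessel}--\ref{app:mask}.

\begin{lemma}\label{lem:bessel}
There is $C_0=C_0(b,D,\Gamma)$ such that $\sum_k|\phi_k^y(\mathcal Az)|^2\le C_0^2\|z\|^2$ for every record $y$ and every $z\in L^2(\mathbb R)$. If $z$ vanishes after time $T_1$ and $\ell>0$, then the sum over $t_k>T_1+D\ell$ is at most $C_0^2e^{-2\ell}\|z\|^2$.
\end{lemma}

\begin{lemma}\label{lem:space}
Fix $\epsilon\in(0,1)$, let $\ell$ be a sufficiently large integer, and put $T=\ell/(\epsilon^2\B)$. For each closed interval $I\subseteq[0,1]$ there is a space $V_I$ of functions supported in $[0,(1+\epsilon)T]$ such that $\dim V_I\ge(|I|-2\epsilon\B)T-1$ and
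\[
\|G_s\|_{\mathbb R\setminus I}\le e^{-\ell}\|g\|,\qquad g\in V_I,\ s\ge0 .
\]
\end{lemma}

\begin{lemma}\label{lem:mask}
Let $K$ be a finite union of bounded intervals with $|K|>0$, let $I$ be a compact interval, and let $s,T_2,\ell>0$. Define
\begin{equation}\label{eq:omega}
\omega=\min_{f\in I}\frac1\pi\int_K\frac{s\,dv}{(f-v)^2+s^2}\in(0,1).
\end{equation}
Suppose that $g$ vanishes for $t<0$, $\|g\|\le1$ and $\|G_s\|_{\mathbb R\setminus I}\le e^{-\ell}$. Then there is $h\in L^2(\mathbb R)$ with $h=g$ on $(-\infty,T_2]$ and
\[
\|H\|_{\mathbb R\setminus K}\le2e^{2\pi sT_2-\ell},\qquad\|h\|\le2e^{2\pi sT_2-\ell}e^{\ell/\omega}.
\]
\end{lemma}

\subsection{Observation}
As long as all its readings are zero, a sampler follows one fixed sequence of functionals $\phi_k^0$, which we call its \emph{idle pattern}. A pulse of bandwidth slightly above $R$ can be invisible to this pattern. Splitting the pulse into two signals of bandwidth $\B$ gives the classical ambiguity. Feedback can defeat that example, because each of the two signals produces nonzero readings while the pulse can still be measured. Lemma~\ref{lem:mask} lets us choose a splitting in which both signals read zero until the pulse is over. The price is that they become large later, and this price determines the exponent.

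\subsection{Main Results on the Lower Bound}

\begin{theorem}\label{thm:converse}
Let $\B\le R<2\B<1$, and consider a causal sampler of rate at most $R$. For every $N\ge1$ there are $\theta_N<1$ and $c>0$ such that
\begin{equation}\label{eq:lower}
\mathcal E_{\B,N}(\eta)\ge c\,\eta^{\theta_N}\qquad\text{for all sufficiently small }\eta .
\end{equation}
For $N$ above a threshold depending only on $R/\B$ and $D$, one can take
\begin{equation}\label{eq:thetaN}
\theta_N\le\frac R\B-1+12\Big(\frac{\ln N}{N}\Big)^{1/3}.
\end{equation}
\end{theorem}

\begin{proof}
Choose $0<\epsilon\le1/(2D)$ with $\lambda\triangleq R/\B-1+9\epsilon<1$. Define
\[
J=[\epsilon\B,(1-\epsilon)\B],\qquad Q=[\B,(1+\lambda)\B],\qquad K=\bigcup_{n=0}^{N-1}\Big[\frac{(n+\lambda)\B}{N},\frac{(n+1)\B}{N}\Big].
\]
The two competing supports are $S_1=K\cup Q$ and $S_2=[0,\B]$. Each has length $\B$ and consists of at most $N$ intervals, since $Q$ adjoins the last interval of $K$. Let $s=\epsilon^3\B/(4\pi)$, and let $\omega$ be given by~\eqref{eq:omega} with $I=J$. For a large integer $\ell$, put
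\[
T=\frac{\ell}{\epsilon^2\B},\qquad T_1=(1+\epsilon)T,\qquad T_2=T_1+D\ell .
\]
Then $D\ell\le\epsilon\B T/2$, so $T_2\le2T$ and $2\pi sT_2\le\epsilon\ell$. The number $\omega$ does not depend on $\ell$.

\emph{Step 1: an invisible pulse.} Some interval $(t,t+T_2]$ contains at most $RT_2$ clock times with $\phi_k^0\ne0$. Otherwise each would contain at least $\lfloor RT_2\rfloor+1$, and the rate would exceed $R$. Move the time origin so that this interval is $(0,T_2]$. We have $RT_2\le RT+\frac52\epsilon\B T$, whereas Lemma~\ref{lem:space} gives
\[
\dim V_Q+\dim V_J\ge(1+\lambda-6\epsilon)\B T-2=RT+3\epsilon\B T-2 .
\]
For large $\ell$ there is therefore a nonzero pair $(g_1,g_2)\in V_Q\times V_J$ such that $g=g_1+g_2$ satisfies $\phi_k^0(\mathcal Ag)=0$ for $0<t_k\le T_2$. The same holds for $t_k\le0$ by~\eqref{eq:fading}. Normalize so that $\max\{\|g_1\|,\|g_2\|\}=1$. Since $Q$ and $J$ are disjoint, restricting $G$ to the band of the larger component gives
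\[
1-2e^{-\ell}\le\|g\|\le2 .
\]

\emph{Step 2: splitting the pulse.} Let $\delta=2e^{-(1-\epsilon)\ell}$. Lemma~\ref{lem:mask}, applied to $g_2$, gives $h$ with $h=g_2$ on $(-\infty,T_2]$, $\|H\|_{\mathbb R\setminus K}\le\delta$ and $\|h\|\le\delta e^{\ell/\omega}$. Set
\[
z_1=g_1+h,\qquad z_2=h-g_2,\qquad A=2\delta e^{\ell/\omega}.
\]
Then $z_1-z_2=g$, and $z_2$ vanishes on $(-\infty,T_2]$. Also $\|z_i\|\le A$, because $\delta e^{\ell/\omega}\ge1$. Let $\tilde z_i$ be the orthogonal projection of $z_i$ onto $\PW_{S_i}$. Since $K\cup Q=S_1$ and $K\cup J\subseteq S_2$, we have $\|z_i-\tilde z_i\|\le\delta+e^{-\ell}\le2\delta$. The signals $x_i=\mathcal A\tilde z_i/A$ belong to $\mathcal M(\B,N)$, and for large $\ell$,
\begin{equation}\label{eq:far}
\|x_1-x_2\|\ge\frac{2}{\pi A}\big(\|g\|-4\delta\big)\ge\frac1{2A}=\frac18\big(e^{-\ell/\omega}\big)^{1-(1-\epsilon)\omega}.
\end{equation}

\emph{Step 3: a common record.} Put $y_k=0$ for $t_k\le T_2$, and define $y_k=\phi_k^y(\mathcal Az_2)/A$ recursively for $t_k>T_2$. By Lemma~\ref{lem:bessel}, applied to its truncations, $y$ is square-summable. By~\eqref{eq:fading}, it is the noiseless record of $\mathcal Az_2/A$.

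The residual of $\mathcal Az_1/A$ at time $t_k$ has modulus $|\phi_k^y(\mathcal Ag)|/A$. For $t_k\le T_2$ we have $\phi_k^y=\phi_k^0$, so the residual is zero by Step~1. The remaining residuals have norm at most $2C_0e^{-\ell}/A\le C_0\delta/A$ by Lemma~\ref{lem:bessel}, whichever functionals the sampler selects. Replacing $z_i$ by $\tilde z_i$ adds at most $2C_0\delta/A$. Both $x_1$ and $x_2$ are thus consistent with $y$ at noise level $3C_0\delta/A\le2C_0e^{-\ell/\omega}$.

Given a small $\eta$, take the least integer $\ell$ with $2C_0e^{-\ell/\omega}\le\eta$. Then~\eqref{eq:far} proves~\eqref{eq:lower} with
\[
\theta_N=1-(1-\epsilon)\omega<1 .
\]

\emph{Step 4: many subbands.} For large $N$, the choice $\epsilon=(\ln N/N)^{1/3}$ is admissible. Extend $K$ to the real line with period $\B/N$. The indicator of the extension has mean $1-\lambda$ and Fourier coefficients of modulus at most $1$. Convolution with the Poisson kernel in~\eqref{eq:omega} multiplies the $n$-th coefficient by $e^{-2\pi s|n|N/\B}=N^{-|n|/2}$. The convolution is therefore at least $1-\lambda-2/(\sqrt N-1)$. For $f\in J$, the kernel has mass at most $2s/(\pi\epsilon\B)\le\epsilon$ outside $[0,\B]$. Hence $\omega\ge1-\lambda-2\epsilon$ for large $N$, and $\theta_N\le1-\omega+\epsilon\le\lambda+3\epsilon$. This is~\eqref{eq:thetaN}.
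\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $(1+\theta)\B<R<1$, apply Theorem~\ref{thm:pps} with $\rho$ between these two rates. This gives $R^*(\B,\theta)\le(1+\theta)\B$. Conversely, a sampler of rate below $(1+\theta)\B$ has rate at most some $R\in[\B,(1+\theta)\B)$. Theorem~\ref{thm:converse} gives $\theta_N<\theta$ for large $N$, so $\mathcal E_{\B,N}(\eta)$ is not $O(\eta^\theta)$.
\end{proof}

\begin{remark}[Scope of the converse]
The proof uses only the rate of the idle pattern. The bound therefore persists if the sampler may switch to the Nyquist rate after its first nonzero reading. A front end with finite memory of any length satisfies~\eqref{eq:fading} with $D=1$ and a suitable $\Gamma$. For such front ends and large $N$, tailoring the sampler to $N$ improves the exponent by at most the last term of~\eqref{eq:thetaN}.
\end{remark}

\begin{remark}[The loss is caused by real-time operation]
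Suppose that the waveform can be stored and measured again. Take $\rho>\B$ and a finite family $\mathcal S$ as in the proof of Theorem~\ref{thm:pps}, with $\beta<\rho$. By~\eqref{eq:sampling}, the least-squares fit $\hat x_S\in\PW_S$ to all base readings is within $O(\eta)$ of any consistent signal in $\PW_S$. For each pair $S,S'\in\mathcal S$, probe a maximizer of $|\hat x_S-\hat x_{S'}|$ in every block of a large length $M$. Inequality~\eqref{eq:probe} below then bounds the ambiguity by $O(\eta)$. With unlimited analog storage, exponent $1$ is thus available for each $N$ at every rate above $\B$.
\end{remark}

\section{Conclusion}
We have shown that real-time blind sampling of multiband signals with noise exponent $\theta$ has minimal rate $(1+\theta)\B$. Point samples with a sparse set of probes approach this boundary, and no deterministic causal front end with fading memory can cross it.

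The result concerns worst-case errors at high SNR. Our constants grow rapidly with the number of subbands, and PPS is not computationally efficient. It remains open to approach the boundary with an efficient feedback rule, and to determine the exact exponent when the number of subbands is small and known.

\appendices

\section{Proof of Lemma~\ref{lem:predict}}\label{app:predict}
In this appendix, time intervals are intervals of integers. Fix a real trigonometric polynomial $\tau\ge1$ of period $1$. Put $\chi=\frac12\int_0^1\ln\tau$ and fix $\gamma_0>\chi/\rho$. By the Fej\'er--Riesz theorem~\cite{gs}, $\tau(f)=|p(e^{-\jj2\pi f})|^2$ for a polynomial $p$ without zeros in the closed unit disk. Then $|p(0)|=e^\chi$. Let $d$ be the degree of $p$.

For a finitely supported sequence $\mu$, write
\[
\check\mu(f)=\sum_n\mu(n)e^{\jj2\pi fn},\qquad\|\mu\|_{(\ell)}^2=\int_0^1|\check\mu|^2\tau^\ell .
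\]
For a finite set $A\subset\Z$ and $t\notin A$, let $\sigma(t\,|\,A)$ be the minimum of $\|\mu\|_{(\ell)}$ over all $\mu$ supported in $A\cup\{t\}$ with $\mu(t)=1$. This is the distance in $L^2(\tau^\ell df)$ from $e^{\jj2\pi ft}$ to the span of the exponentials indexed by $A$. It is invariant under joint translation of $t$ and $A$, does not increase when $A$ grows, and lies in $[1,(\max\tau)^{\ell/2}]$.

\emph{Step 1: a full past.} Choose $r>1$ such that $p$ has no zeros in $|\zeta|\le r$. On this disk, $\psi=(p(0)/p)^\ell$ is bounded by $C^\ell$ for a constant $C$. Its Taylor polynomial $\psi_n$ of degree $n$ satisfies $|\psi-\psi_n|\le C^\ell r^{-n}/(r-1)$ on the unit circle. For a large integer $\kappa_0$ and $n=\kappa_0\ell$, this is at most $(\max\tau)^{-\ell/2}$ for all $\ell\ge1$. Taking $\check\mu(f)=\psi_n(e^{-\jj2\pi f})$ gives
\begin{equation}\label{eq:full}
\sigma\big(0\,\big|\,[-\kappa_0\ell,0)\big)\le e^{\chi\ell}+1\le2e^{\chi\ell}.
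\end{equation}

\emph{Step 2: a random past, in the mean.} Let $\Xi$ contain each integer independently with probability $\rho$. Let $W=\kappa\ell$, with an integer $\kappa\ge\max\{\kappa_0,\max|(\ln\tau)'|\}$, and define
\[
F=\ln\sigma\big(0\,\big|\,\Xi\cap[-W,0)\big).
\]
For $A\subseteq[1,W]$, let $\Delta(A)$ be the Gram determinant in $L^2(\tau^\ell df)$ of the exponentials indexed by $A$. Adding a point $t$ to $A$ multiplies $\Delta(A)$ by $\sigma(t\,|\,A)^2\ge1$. Consequently,
\[
\sum_{t\in A}\ln\sigma\big(t\,\big|\,A\cap[1,t)\big)=\tfrac12\ln\Delta(A)\le\tfrac12\ln\Delta([1,W])\le\tfrac12\kappa_0\ell^2\ln\max\tau+W(\chi\ell+\ln2).
\]
The last inequality uses the trivial bound on $\sigma$ for $t\le\kappa_0\ell$ and~\eqref{eq:full} for the other $t$.

Take $A=\Xi\cap[1,W]$. The event $t\in\Xi$ is independent of $\Xi\cap[1,t)$, and $[1,t)\subseteq[t-W,t)$. The expectation of the left-hand side is therefore at least $\rho W\,\mathbb EF$, which yields
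\[
\rho\,\mathbb EF\le\chi\ell+\ln2+\frac{\kappa_0\ell}{2\kappa}\ln\max\tau .
\]
Fix $\kappa$ so large that $\mathbb EF\le(\gamma_0-c_1)\ell$ for some $c_1>0$ and all large $\ell$.

\emph{Step 3: concentration.} Let $q\in A\subseteq[-W,0)$, and let $\mu$ attain $\sigma(0\,|\,A)$. With $\alpha=1/(2W)$, define
\[
\nu(n)=\mu(n)\,\frac{1-e^{\jj2\pi\alpha(n-q)}}{1-e^{-\jj2\pi\alpha q}} .
\]
Then $\nu(0)=1$ and $\nu(q)=0$. Multiplication by $e^{\jj2\pi\alpha n}$ translates $\check\mu$ by $\alpha$. It increases $\|\mu\|_{(\ell)}$ by a factor of at most $e^{\kappa\ell\alpha/2}=e^{1/4}$. The denominator has modulus $2\sin(\pi|q|/(2W))\ge2|q|/W$. Hence
\begin{equation}\label{eq:delete}
\sigma(0\,|\,A)\le\sigma(0\,|\,A\setminus\{q\})\le\frac{2W}{|q|}\,\sigma(0\,|\,A).
\end{equation}
Changing the membership of $q$ in $\Xi$ thus changes $F$ by at most $d_q=\ln(2W/|q|)$, and
\[
\sum_qd_q^2\le W\int_0^1\ln^2(2/v)\,dv\le4W .
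\]
For a function of independent variables with these bounded differences, McDiarmid's inequality~\cite{mcd} states that $\Pr(F\ge\mathbb EF+v)\le\exp(-2v^2/\sum_qd_q^2)$ for $v>0$. Call the window $[t-W,t)$ \emph{bad} if $\sigma(t\,|\,\Xi\cap[t-W,t))>e^{\gamma_0\ell}$. For all large $\ell$, each window is bad with probability at most $e^{-c\ell}$, where $c=c_1^2/(2\kappa)$.

\emph{Step 4: one set for all weights.} Enumerate the pairs $(\tau_i,\gamma_i)$ as above in which $\gamma_i$ and the sine and cosine coefficients of $\tau_i$ are rational. Let $\kappa_i,c_i,\chi_i$ be their constants. Choose thresholds $\ell_i$ so that, for $\ell\ge\ell_i$, Step~3 applies and $2e^{\chi_i\ell}\le e^{\gamma_i\ell}$. Enlarge them so that
\[
\sum_i\sum_{\ell\ge\ell_i}\kappa_i\ell\,e^{-c_i\ell}<\rho'-\rho .
\]
Let $\Lambda$ be the union of $\Xi$ and all windows that are bad for some $i$ and some $\ell\ge\ell_i$. The union bound gives $\Pr(0\in\Lambda)<\rho'$. The set $\Lambda$ is a shift-equivariant function of an i.i.d.\ sequence, so by the ergodic theorem its density equals $\Pr(0\in\Lambda)$ almost surely. Fix such a realization. For every $i$, every $\ell\ge\ell_i$ and every $t$,
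\begin{equation}\label{eq:allt}
\sigma\big(t\,\big|\,\Lambda\cap[t-\kappa_i\ell,t)\big)\le e^{\gamma_i\ell}\qquad\text{for the weight }\tau_i^\ell .
\end{equation}
For bad windows this follows from~\eqref{eq:full}, and for the others from monotonicity.

\emph{Step 5: the predictor.} Given $u$ and $\gamma$, approximation from above provides an enumerated pair $(\tau,\gamma_0)$ with $\tau\ge e^{2u}$ and $\gamma_0<\gamma$. Let $\ell$ be large and $W=\kappa\ell\ge M$. Starting from~\eqref{eq:allt}, remove the samples later than $t-M$ by means of~\eqref{eq:delete}. We obtain $\mu_t$ supported in $\{t\}\cup(\Lambda\cap[t-W,t-M])$, with $\mu_t(t)=1$ and $\|\mu_t\|_{(\ell)}\le(2W)^Me^{\gamma_0\ell}$. Define
\[
(P_\ell z)(t)=-\sum_{n\le t-M}\mu_t(n)z(n).
\]
Let $w$ be the sequence with Fourier transform $Z(f)p(e^{-\jj2\pi f})^{-\ell}$, so that $\|w\|\le\|e^{-\ell u}Z\|_{[0,1]}$. Define $\nu_t$ by $\check\nu_t(f)=\check\mu_t(f)p(e^{-\jj2\pi f})^\ell$. It is supported in $[t-W-d\ell,t]$ and has norm $\|\mu_t\|_{(\ell)}$. Moreover,
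\[
z(t)-(P_\ell z)(t)=\int_0^1Z\check\mu_t=\sum_n\nu_t(n)w(n).
\]
The Cauchy--Schwarz inequality and summation over $t$ give
\[
\|z-P_\ell z\|\le(W+d\ell+1)^{1/2}(2W)^Me^{\gamma_0\ell}\|w\| .
\]
The factor before $e^{\gamma_0\ell}$ grows polynomially in $\ell$, so~\eqref{eq:predict} holds for all large $\ell$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:test}}\label{app:test}
We first show that every witness $(w,w')$ of level $\ell$ at block $m$ satisfies
\begin{equation}\label{eq:witness}
\|w-w'-\hat g_\ell\|_{\{t<(m+1)M\}}\le\delta a_\ell .
\end{equation}
Let $\xi=1_{\Lambda_m}(y-w)$ and $z=w+\xi$. Then $z=y$ on $\Lambda_m$, so $P_\ell z=P_\ell y$ at all $t<(m+1)M$. On $S\cap S'$ we have $u=1$. On $S\setminus S'$ we have $u=1-\theta$, and there the spectrum of $w$ equals that of $w-w'$. Since $\|\xi\|\le e^{-\ell}\le e^{-(1-\theta)\ell}a_\ell$, it follows that
\[
\|e^{-\ell u}Z\|_{[0,1]}\le e^{-\ell}+e^{-(1-\theta)\ell}a_\ell+\|\xi\|\le3e^{-(1-\theta)\ell}a_\ell .
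\]
By~\eqref{eq:predict}, $\|w-P_\ell z\|\le\|\xi\|+\|z-P_\ell z\|\le4e^{-(1-\theta-\gamma)\ell}a_\ell\le\delta a_\ell/2$. The same argument applies to $w'$, which proves~\eqref{eq:witness}.

Now let $g=x-x'\ne0$. Since $\|g\|\le2=a_{\ell_0}$, there is a largest $\ell^*\ge\ell_0$ with $\|g\|\le a_{\ell^*}$. Put $a=a_{\ell^*}$, so that $a/e<\|g\|\le a$. If $\eta>e^{-\ell^*}$, then $\|g\|\le2e^{\theta\ell_0}\eta^\theta$ and we are done. Otherwise $(x,x')$ is a witness of level $\ell^*$ at every block, and $\ell(m)\ge\ell^*$ for all $m\notin\{-1,0\}$.

For $\ell\ge\ell^*$, let $U_\ell$ be the union of the blocks $I_m$ with $m\notin\{-1,0\}$ and $\ell(m)\ge\ell$. For such a block, take a witness $(w,w')$ of level $\ell$. It is also a witness of level $\ell^*$. By~\eqref{eq:witness}, each of
\[
g-\hat g_{\ell^*},\qquad(w-w')-\hat g_{\ell^*},\qquad(w-w')-\hat g_\ell
\]
has norm at most $\delta a$ on $\{t<(m+1)M\}$. On this half-line, $g$ therefore has norm at most $a_\ell+2\delta a$, and $g-\hat g_\ell$ has norm at most $3\delta a$. These half-lines are nested and cover $U_\ell$. Hence
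\begin{equation}\label{eq:U}
\|g\|_{U_\ell}\le a_\ell+2\delta a,\qquad\|g-\hat g_\ell\|_{U_\ell}\le3\delta a .
\end{equation}

If $t^*$ maximizes $|\hat g|$ on a block $I$, then $\|\hat g\|_I\le\sqrt M|\hat g(t^*)|$, and so
\begin{equation}\label{eq:probe}
\|g\|_I\le\sqrt M\,|g(t^*)|+2\sqrt M\,\|g-\hat g\|_I .
\end{equation}
Every block of $U_{\ell^*}\setminus U_{\ell^*+H}$ is probed using one of the $H$ predictions $\hat g_{\ell^*},\dots,\hat g_{\ell^*+H-1}$. Since $x$ and $x'$ are consistent with the same record, $g$ has norm at most $2\eta$ on the probes. Minkowski's inequality, \eqref{eq:U} and~\eqref{eq:probe} give
\[
\|g\|_{U_{\ell^*}\setminus U_{\ell^*+H}}\le2\sqrt M\,\eta+6\delta\sqrt{MH}\,a .
\]
Finally, $U_{\ell^*}=\Z\setminus(I_{-1}\cup I_0)$. By~\eqref{eq:C1}, \eqref{eq:U} and the choice of $H$ and $\delta$,
\[
\frac ae<\|g\|\le C_1\big(e^{-\theta H}+2\delta+6\delta\sqrt{MH}\big)a+2C_1\sqrt M\,\eta\le\frac a5+2C_1\sqrt M\,\eta .
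\]
Thus $\|g\|\le a\le12C_1\sqrt M\,\eta\le12C_1\sqrt M\,\eta^\theta$. \hfill$\square$

\section{Proof of Remark~\ref{rem:burst}}\label{app:burst}
For fixed $\B,N,\theta$, the proof of Theorem~\ref{thm:pps} uses finitely many tests and finitely many pairs $(\tau_i,\gamma_i)$. Keep only these. They place at most $(R-\rho')T+O(1)$ probes in any interval of length $T$. It remains to replace Step~4 of Appendix~\ref{app:predict}.

For each $i$, $t$ and $\ell\ge\bar\ell$, consider the event that the window $[t-\kappa_i\ell,t)$ is bad or contains more than $\rho'\kappa_i\ell$ points of $\Xi$. By Step~3 and Hoeffding's inequality, its probability is at most $e^{-c\ell}$ for a common $c>0$, once $\bar\ell$ is large. It shares coordinates with at most $C(\ell+\ell')$ events of level $\ell'$.

The Lov\'asz local lemma~\cite{as} states that finitely many events can all be avoided if there are weights $v_E\in(0,1)$ with $\Pr(E)\le v_E\prod(1-v_{E'})$, where the product runs over the other events sharing coordinates with $E$. Give level $\ell$ the weight $e^{-c\ell/2}$. For large $\bar\ell$, the product is at least
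\[
\exp\Big(-2C\sum_{\ell'\ge\bar\ell}(\ell+\ell')e^{-c\ell'/2}\Big)\ge e^{-c\ell/2},
\]
so the condition holds for every finite subfamily. Each event depends on finitely many coordinates. By compactness of $\{0,1\}^\Z$, one set $\Lambda$ avoids them all. It satisfies~\eqref{eq:allt} for $\ell\ge\bar\ell$ and has at most $\rho'T+O(1)$ points in every interval of length $T$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:bessel}}\label{app:bessel}
We have $|\mathcal Az(t)|^2\le2\int_{t-1/2}^t|z|^2$. Hence~\eqref{eq:fading} gives
\[
|\phi_k^y(\mathcal Az)|^2\le2\Gamma^2e^{1/D}\int_{-\infty}^{t_k}e^{-2(t_k-v)/D}|z(v)|^2\,dv .
\]
Summing the geometric series in $k$ proves both claims, with $C_0^2=2\Gamma^2e^{1/D}/(1-e^{-2/(bD)})$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:space}}\label{app:space}
Let $\varphi(\zeta)=\int_0^1e^{-\jj2\pi\zeta t}dt$. For $\operatorname{Im}\zeta\le0$ we have $|\varphi(\zeta)|\le\min\{1,1/(\pi|\zeta|)\}$. Define a window $\psi$ by its Fourier transform
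\[
\Psi(\zeta)=\varphi(T\zeta)\,\varphi\big(\zeta/(\epsilon\B)\big)^\ell .
\]
It is a convolution of box functions and is supported in $[0,T+\ell/(\epsilon\B)]=[0,(1+\epsilon)T]$. We have $\Psi(0)=1$ and $\Psi(n/T)=0$ for integers $n\ne0$. For $s\ge0$, Plancherel's identity for the first factor and the pointwise bound for the second give
\[
\|\Psi_s\|_{\{|f|\ge\epsilon\B\}}\le T^{-1/2}\pi^{-\ell}.
\]

Let $V_I$ consist of the sums $g(t)=\sum_nc_n\psi(t)e^{\jj2\pi nt/T}$ over those $n$ with $[n/T-\epsilon\B,n/T+\epsilon\B]\subseteq I$. There are at least $(|I|-2\epsilon\B)T-1$ and at most $T+1$ such $n$. Since $c_n=G(n/T)$, the terms are linearly independent and $|c_n|\le\sqrt{2T}\|g\|$. Thus
\[
\|G_s\|_{\mathbb R\setminus I}\le\sqrt2\,(T+1)\pi^{-\ell}\|g\|,
\]
which is at most $e^{-\ell}\|g\|$ for large $\ell$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:mask}}\label{app:mask}
On the lower half-plane, define the outer function
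\[
\Omega(\zeta)=\exp\Big(\frac{\ell}{\jj\pi\omega}\int_K\frac{dv}{\zeta-v}\Big).
\]
Its log-modulus is $\ell/\omega$ times the Poisson integral of $1_K$. Thus $1\le|\Omega|\le e^{\ell/\omega}$, and its boundary values have modulus $1$ almost everywhere outside $K$. By~\eqref{eq:omega}, $|\Omega(f-\jj s)|\ge e^\ell$ for $f\in I$. Both $\Omega$ and $1/\Omega$ are bounded and analytic, so by the Paley--Wiener theorem they are the frequency responses of causal filters on $L^2(\mathbb R)$.

Let $w$ be the output of the filter $1/\Omega$ with input $g$. Put $v=1_{[0,T_2]}w$, and let $h$ be the output of the filter $\Omega$ with input $v$. The difference $w-v$ vanishes before $T_2$. By causality, so does $g-h$. Plancherel's identity gives
\[
\|v\|\le e^{2\pi sT_2}\big\|e^{-2\pi st}w\big\|=e^{2\pi sT_2}\Big\|\frac{G_s}{\Omega(\cdot-\jj s)}\Big\|\le e^{2\pi sT_2}\big(e^{-\ell}\|G_s\|_I+\|G_s\|_{\mathbb R\setminus I}\big)\le2e^{2\pi sT_2-\ell}.
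\]
Since $H=\Omega V$, we have $\|H\|_{\mathbb R\setminus K}\le\|v\|$ and $\|h\|\le e^{\ell/\omega}\|v\|$. \hfill$\square$

\end{document}
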